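# The end of hinge loss training in wide shallow networks: lazy and rich learning curves

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite training set, gradient flow for the linear hinge loss comes to rest at a point that depends on its whole history. We determine how well this point generalizes for a wide ReLU network with one hidden layer, Gaussian inputs and labels given by a halfspace. The width is taken large first, the ratio of examples to dimension tends to a large constant $\psi$, and training is stopped at any sufficiently small fixed value of the loss. We prove that the test error is then $\psi^{-7/9}$ in the rich regime and $\psi^{-5/7}$ in the lazy regime, with upper and lower bounds that match up to powers of $\log\psi$. Both exponents exceed the value $2/3$ that replica theory gives for maximum-margin kernel classifiers. They arise from a freezing of the decision boundary, which is caught by examples that had already been fitted.

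## 1 Introduction

The hinge loss ignores an example once it is classified with the required margin. Training therefore stops somewhere in a large set of networks with zero loss. For the logistic loss the late dynamics of a linear model selects the maximum-margin solution [3], and one can study the endpoint without following the path. No such shortcut is available for the hinge loss.

Pellegrini and Biroli [1] computed the path of a wide shallow network on linearly separable data when the training set is infinite. They found that lazy and rich learning follow one trajectory at different speeds. They also observed that a finite training set makes the two regimes end at different networks, which might generalize differently. Their solution ceases to apply well before that end, because the few examples still unsatisfied no longer represent the population.

In this work we ask when the decision boundary of their model stops moving, and how far it then is from the true one.

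**Contribution.** We consider $N$ Gaussian examples in dimension $d$, with $N/d\to\psi$ and noiseless labels. In Sec. 2 we state the result and reduce the wide network to a simpler system that keeps one memory variable per example. In Sec. 3 we explain why the boundary freezes shortly before the last examples are fitted. For large $\psi$ this gives final test errors $\psi^{-5/7}$ (lazy) and $\psi^{-7/9}$ (rich), up to logarithms. Since lower bounds are proved as well, rich learning beats lazy learning by a power of $\psi$, although the target is linear and both regimes learn it. The proofs are in the appendices.

**Related works.** The closest result is the replica calculation of Dietrich, Opper and Sompolinsky [4]. It gives error $\psi^{-2/3}$ for support vector machines with nonlinear polynomial kernels learning a halfspace. The Bayes-optimal rate is $\psi^{-1}$ [5], and [6] gives a recent analysis of regularized hinge minimizers. These works concern static problems. Paccolat et al. [7] predict different lazy and rich exponents for hinge loss training in fixed dimension. Their argument is heuristic and identifies the lazy endpoint with the support vector classifier. Montanari and Urbani [8] study late training under the square loss by dynamical mean-field theory. The rigorous analyses of overfitting in [9–11] assume that $d$ is at least of the order of $N$.

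We borrow three ideas. The nonlinear part of a high-dimensional kernel acts as a multiple of the identity [12, 13]. Small weights first align with a growing mode [14]. A convex gradient flow can be compared with a trial trajectory through a duality gap [15].

## 2 Reduced equations for a finite training set

Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $y_n$ be the sign of the first coordinate of $x_n$. As in [1], with the size of the hinge absorbed into $\alpha$, set

$$f(x)=\frac1M\sum_{i=1}^M a_i\Big(\frac{w_i\cdot x}{\sqrt d}\Big)_+,\qquad F=\alpha(f-f_{\rm init}),\qquad \mathcal L=\frac1N\sum_n\big(1-y_nF(x_n)\big)_+ .$$

All parameters start as independent standard Gaussians and follow the gradient flow of $\mathcal L$. Any solution in the sense of Clarke is allowed. In the *rich* regime $\alpha>0$ is fixed. In the *lazy* regime $f$ is replaced by its linearization at initialization, which is the limit $\alpha\to\infty$ of [2].

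**Theorem 1.** *Let $\beta=7/9$ in the rich regime and $\beta=5/7$ in the lazy regime. There are absolute constants $C,\psi_0$ with the following property. Fix $\psi\ge\psi_0$ and $0<\ell\le\psi^{-3}$. Let $d\to\infty$ with $N/d\to\psi$ and $M\ge M_0(d)$, for a suitable function $M_0$. With probability tending to one, the loss reaches $\ell$, and when it first does so the test error $\epsilon_g$ satisfies*

$$\psi^{-\beta}(\log\psi)^{-C}\le\epsilon_g\le\psi^{-\beta}(\log\psi)^{C}.$$

Write $y_nx_n=(s_n,z_n)$. Then $s_n$ is half-normal, $z_n\sim\mathcal N(0,I_{d-1})$, and $s_n,z_n,y_n$ are independent. Put $\lambda=1$ (rich) or $\lambda=1-1/\pi$ (lazy), and

$$\langle g\rangle=\frac1{\lambda d}\sum_n g_n .$$

We call $\langle 1_S\rangle$ the *mass* of a set $S$ of examples.

The reduced state is $W=(b,v,r)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R^N$, with $\|W\|^2=b^2+|v|^2+\langle r^2\rangle$. It starts at zero and obeys

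$$\dot r_n=u_n,\qquad \dot b=\langle us\rangle,\qquad \dot v=\langle uz\rangle,\qquad m_n=r_n+bs_n+v\cdot z_n-\theta. \tag{1}$$

Here $u_n\in[0,1]$ equals $1$ if $m_n<0$ and $0$ if $m_n>0$. The threshold is

$$\theta=1\quad\text{(lazy)},\qquad \theta=1/\|W\|\quad\text{(rich)}.$$

The pair $(b,v)$ is the linear classifier, and $r_n$ is the memory of example $n$ stored in the nonlinear part of the network. In the rich regime the output weights grow with $W$, which lowers the threshold.

Define $\xi_n$ by $W\cdot\xi_n=r_n+bs_n+v\cdot z_n$, in the inner product of $\|\cdot\|$. The *reduced loss* is $N^{-1}\sum_n(m_n)_-/\theta$, where $m_-=\max(-m,0)$. In the lazy case (1) is its gradient flow. In the rich case $u\equiv1$ near $t=0$, and (1) is a time change of the gradient flow of the semiconvex function $N^{-1}\sum_n(1-aU\cdot\xi_n/2)_+$, with $U=\sqrt2\,W$ and $a=\|U\|$. In both cases the solution is unique and the reduced loss is nonincreasing.

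The rule for $u_n$ says that $\operatorname{gap}(u_n,m_n)=0$, where $\operatorname{gap}(u,m)=m_-+um\ge0$.

**Proposition 2.** *Fix $\psi,T,\varepsilon$ and take the limit of Theorem 1. With probability tending to one there are a function $c_{\rm b}(t)$ and an increasing continuous map $t\mapsto\tau(t)$, defined on an interval $[t_\varepsilon,T]$ with $t_\varepsilon\le\varepsilon$, such that the network at time $\tau(t)$ satisfies*

$$\frac1N\sum_n\Big|y_nF(x_n)-\frac{W(t)\cdot\xi_n}{\theta(t)}-y_nc_{\rm b}(t)\Big|\le\varepsilon,\qquad \int_{t_\varepsilon}^T\frac1N\sum_n\operatorname{gap}\big(u_n(t),y_nF(x_n)-1\big)\,dt\le\varepsilon .$$

*The first bound also holds on $N$ fresh examples, with $r_n=0$. The loss at time $\tau(t_\varepsilon)$ exceeds $1/2$.*

The proof is in Appendix B.

## 3 Analysis of the last stage of training

Sections 3.1 and 3.2 give a heuristic account and then the precise statement.

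### 3.1 A moving front

An example that has never been satisfied has $r_n=t$. If we neglect $v$, the unsatisfied examples are those with

$$s_n<H(t)=\frac{\theta-t}{b}.$$

This front sweeps toward the true boundary. Memory becomes comparable to the threshold when $H\sim H_*=\psi^{-1/3}$, and afterwards $b$ and $\theta$ change only by bounded factors.

The sum of $z_n$ over the unsatisfied examples is a random walk indexed by $H$. It is balanced by a restoring force, since tilting the boundary changes which examples are unsatisfied. The tilt $v/b$ thus follows a Brownian path in $H$, of size $\sqrt{H/\psi}$. If this continued until only about $d$ examples remained, the final error would be of order $1/\psi$.

### 3.2 Freezing in the lazy and rich regimes

The tilt is free to move only while it does not disturb the examples already fitted. These gain slack at the rate $H\dot b-\dot\theta$. In the lazy regime this rate is $H\dot b\sim\psi H^3$. In the rich regime the falling threshold gives the larger rate $\theta^4\psi H\sim H/H_*$. We therefore define

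$$\kappa(H)=\min(1,H/H_*)^p,\qquad p=3\ \text{(lazy)},\quad p=1\ \text{(rich)}.$$

While the front moves from $2H$ to $H$, a fitted example gains slack $\kappa(H)H$ in units of $b$, and the tilt moves by $\sqrt{H/\psi}$. Let $\eta$ be the value of $H$ at which these are equal, and let $\sigma=\sqrt{\eta/\psi}$:

| | $p$ | $\eta$ | $\sigma$ |
|---|---|---|---|
| lazy | $3$ | $\psi^{-3/7}$ | $\psi^{-5/7}$ |
| rich | $1$ | $\psi^{-5/9}$ | $\psi^{-7/9}$ |

Below $\eta$, fitted examples keep returning to the margin and soon outnumber the unsatisfied ones. They hold the tilt at size $\sigma$.

**Theorem 3.** *For $\psi\ge\psi_0$, with probability tending to one as $d\to\infty$, the solution of (1) satisfies $\int_0^\infty\langle u\rangle\,dt\le C_\psi$ and converges to a state of zero loss. At every $t\le\infty$ at which the reduced loss is at most $\psi^{-2}$,*

$$\sigma(\log\psi)^{-C}\le |v|/b\le\sigma(\log\psi)^C .$$

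*At those times $b/\theta\asymp\psi^{1/3}$, and nine tenths of the examples with $\eta\le s_n\le2\eta$ have $m_n\le b\sigma(\log\psi)^C$.*

The proof is in Appendix A.

### 3.3 Back to the network

We now deduce Theorem 1. Apply Proposition 2 with $T$ large and then $\varepsilon$ small. By Theorem 3, $W$ stays bounded. So does $c_{\rm b}$, because $\mathcal L\le1$ and both labels occur.

At some $t\in[T/2,T]$ the mean of $u_n$ is $O(1/T)$ and the mean gap is $O(\varepsilon)$. Since $m_-\le\operatorname{gap}(u,m)+u|m|$, the network loss there is $O(\varepsilon+T^{-1/2})$, which is less than $\ell$. The level $\ell$ is therefore first reached at some time $\tau(t)$.

The labels are independent of the solution of (1). We may thus average over $y_n$ in the loss, uniformly in $(t,c_{\rm b})$, on which it depends in a Lipschitz way. By convexity the reduced loss at $t$ is at most $\ell+2\varepsilon$, so Theorem 3 applies. Half of the examples with $\eta\le s_n\le2\eta$ have $y_nc_{\rm b}\le0$. The last assertion of Theorem 3 and $\mathcal L=\ell$ then give $\theta|c_{\rm b}|/b\le C\sigma(\log\psi)^C$.

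On fresh examples $F$ is within $\varepsilon$ in mean of the affine function $(b,v)\cdot x/\theta+c_{\rm b}$. The test errors of the two functions therefore differ by $O(\sqrt\varepsilon)$. That of the affine function is of order $|v|/b+\theta|c_{\rm b}|/b$. This proves Theorem 1. ∎

## 4 Discussion

The lazy and rich regimes produce the same kind of function, a linear classifier plus a memory of each example. Their learning curves differ because of how fast fitted examples move away from the margin. The growth of the output weights clears them faster, so the boundary stays free for longer and ends closer to the truth.

The result is asymptotic. The exponents differ by $4/63$, and we have not removed the logarithms, so we make no claim about moderate $\psi$. For the reduced equations the result includes $t=\infty$. For the network the stopping level is arbitrarily small but is fixed before $d\to\infty$. Mislabeled examples, and values of $\alpha$ that vary with $d$, are not covered.

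## A Explicit calculations

In this appendix $\psi$ denotes $\lim N/(\lambda d)$, which changes only constants. Put $L=\log\psi$. We write $X\lesssim Y$ for $X\le CY$ and $X\lessapprox Y$ for $X\le L^CY$, with $C$ absolute. The symbol $\tilde O$ also hides powers of $L$. Set

$$\Lambda=\lceil\psi^{1/10^4}\rceil,\qquad H_1=\Lambda\eta .$$

*Negligible* means $O(\psi^{-1/20})$. The ratios

$$\sigma/\eta,\qquad(\psi\sigma)^{-1/2},\qquad\eta^2/\sigma,\qquad H_*/(\psi\eta^2),\qquad\text{and, in the rich case, }H_*\eta/\sigma$$

are at most $\psi^{-1/9}$. They remain negligible when multiplied by the powers of $\Lambda$ that occur below. We often use $\psi\sigma^2=\eta$.

### A.1 Uniform estimates

The following hold with probability tending to one. The Gaussian operator norm bound and a union bound over subsets give, for all sets $S$ and unit vectors $e$,

$$\langle1_S(e\cdot z)^2\rangle\lesssim L(1+\langle1_S\rangle).\tag{2}$$

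Hence $|\langle fz\rangle|\lesssim\sqrt L(1+\langle f\rangle)$ for $0\le f\le1$. Also, $\{|e\cdot z|>x\}$ has mass $\lesssim L/x^2$ when $x\ge C\sqrt L$.

The relative Vapnik–Chervonenkis inequality [16] says the following for a class with growth function $\Pi$. With probability at least $1-C\Pi(2N)e^{-x}$, every empirical frequency is within $C(\sqrt{P(S)x/N}+x/N)$ of the probability $P(S)$. For Boolean combinations $S$ of $k$ affine halfspaces in $(s,z)$, this gives

$$|\langle1_S\rangle-\psi P(S)|\lesssim kL+\sqrt{kL\psi P(S)},\qquad |\langle fz\rangle-\psi\mathbb E[fz]|\lessapprox k\big(1+\sqrt{\psi\mathbb Ef}\big).\tag{3}$$

The second bound holds for any $0\le f\le1$ whose level sets are such combinations. It follows by integrating the first over the levels of $f$ and of $e\cdot z$ up to $C\sqrt L$, and using (2) beyond.

Let $\gamma$ be the half-normal density, $\gamma_0=\gamma(0)$, and

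$$\Phi(H,V)=\langle1\{s+V\cdot z<H\}z\rangle .$$

By Gaussian integration by parts, its population value is $-\psi\,\mathbb E[\gamma(H-V\cdot z)]\,V$. Call $(H,V)$ *admissible* if $0\le H\le1$ and $|V|\le\min(H/L,H_*)$. For admissible pairs, (3) shows that $\Xi(H,V)=\Phi(H,V)+\psi\gamma(H)V$ satisfies

$$|\Xi(H,V)-\Xi(H',V')|\lessapprox1+\sqrt{\psi(|H-H'|+|V-V'|)}.\tag{4}$$

### A.2 Comparison with a trial trajectory

A *trial trajectory* is a Lipschitz pair $(\tilde r,\tilde v)$ with $\tilde u=\dot{\tilde r}\in[0,1]^N$. Using the true $b$ and $\theta$, define

$$\tilde m=\tilde r+bs+\tilde v\cdot z-\theta,\qquad R=\langle\tilde uz\rangle-\dot{\tilde v},\qquad\rho=r-\tilde r,\qquad E=\tfrac12\big(\langle\rho^2\rangle+|v-\tilde v|^2\big).$$

Differentiating and using $\operatorname{gap}(u,m)=0$, we get

$$\dot E+\langle\operatorname{gap}(\tilde u,m)+\operatorname{gap}(u,\tilde m)\rangle=\langle\operatorname{gap}(\tilde u,\tilde m)\rangle+(v-\tilde v)\cdot R.\tag{5}$$

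**Lemma 4.** *Suppose that for $t\ge t_a$ there are sets $S(t)$ and numbers $q(t)>0$ with the following properties.*

1. *If $n\in S(t)$, then $\tilde m_n(t)\ge-Cq(t)$. Moreover $\tilde u_n(t')=1$ and $\tilde m_n(t')\le-c(t-t')$ for $t'\in[t_a,t]$.*
2. *$|R|\le c\langle1_S\rangle\le\langle1_S(e\cdot z)_+\rangle$ for all unit vectors $e$.*
3. *$\int1\{n\in S(t)\}\,dt/q(t)\le C$ for every $n$.*

*Then $E(t)\lesssim E(t_a)+\int_{t_a}^t\big(\langle\operatorname{gap}(\tilde u,\tilde m)\rangle+q|R|\big)$.*

*Proof.* Put $\omega=|R|/(c\langle1_S\rangle)\le1$. On $S$ we have $(v-\tilde v)\cdot z=m-\tilde m-\rho$ and $m_+=\operatorname{gap}(\tilde u,m)$. Therefore

$$(v-\tilde v)\cdot R\le\langle\operatorname{gap}(\tilde u,m)\rangle+\omega\langle1_S(Cq+\rho_-)\rangle .$$

Let $Q_n(t)=\int_{t_a}^t\operatorname{gap}(u_n,\tilde m_n)$. For $n\in S(t)$,

$$Q_n(t)\ge c\int_{t_a}^t(1-u_n)(t-t')\,dt'\ge\frac c2\Big(\int_{t_a}^t(1-u_n)\Big)^2 .$$

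Thus $(\rho_n)_-\le C'q+(\rho_n(t_a)^2+Q_n(t))/(Cq)$. Integrate (5). By property 3, the terms containing $Q_n$ are absorbed by the left side. ∎

### A.3 Calculation before freezing

**The start.** Let $K$ be a large power of $L$, let $H_0=1/K$, and let $t_0$ be the first time at which $H=H_0$. Put $\bar H=\theta/b$. Since $0\le r_n\le t$,

$$u_n=1\ \text{ if }\ s_n+v\cdot z_n/b<H,\qquad u_n=0\ \text{ if }\ s_n+v\cdot z_n/b>\bar H.\tag{6}$$

Before $t_0$, the examples with $H_0/2\le s<H_0$ and $v\cdot z\le0$ are unsatisfied. Hence $\dot b\gtrsim\psi H_0^2$ and $t\lesssim b/(\psi H_0^2)$. As $b\le\theta/H_0$, we get $b\lessapprox1$ and $t_0\lessapprox1/\psi$.

The examples not decided by (6) lie in a slab of width $t/b$ and have mass $\lessapprox1$. The population part of $\Phi(H,v/b)$ points along $-v$. So $d|v|/dt\lessapprox\sqrt\psi$, which gives $|v|\lessapprox b/\sqrt\psi$ and $\|W\|\asymp b$ up to $t_0$.

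**Orders of magnitude.** After $t_0$, and while $H\ge H_1$, assume provisionally that

$$|v|/b\le H/L,\qquad H(t')\ge H(t)/2\quad(t'\le t).\tag{7}$$

We claim that

$$\psi H^2\lesssim\dot b\lesssim\psi\bar H^2,\qquad\theta\psi H\lesssim\tfrac12\tfrac d{dt}\|W\|^2=\langle u(r+bs+v\cdot z)\rangle\lesssim\theta\psi\bar H.\tag{8}$$

The upper bounds follow from (2), (3) and (6). For the lower bounds take $S=\{H/8\le s\le H/4,\ |v\cdot z|\le bH/16\}$, an unsatisfied set of mass $\gtrsim\psi H$. By (2) and (7), only a mass $O(1)$ of $S$ was satisfied at any given earlier time. Thus $\langle1_Sr\rangle\gtrsim\psi Ht$. Also $\langle(bs+v\cdot z)_-\rangle\ll b\psi H^2$, by (2) and (3). Since $t+bH=\theta$, (8) follows. In particular $\theta$ is nonincreasing and $H,\bar H$ decrease.

Let $t_*$ be the time at which $t=\theta/2$. Until then $H\asymp\bar H$, so (8) preserves $\|W\|\asymp b$. It also shows that $b^3$ (lazy) or $b^5$ (rich) grows at a rate $\asymp\psi$. At $t_0$ this quantity is $\gtrsim\psi t_0$ and $\lessapprox1$. Hence $\bar H\gtrsim H_*$ before $t_*$, and $\bar H(t_*)\asymp H_*$.

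After $t_*$ both $t$ and $\theta$ lie in $[t_*,2t_*]$, and (8) allows $b$ to change only by a bounded factor. Thus $\bar H\asymp\max(H,H_*)$, and $b\asymp\bar H^{-1}$ (lazy) or $b\asymp\bar H^{-1/2}$ (rich). With $\nu=\max(1,\psi H^3)$ and $\chi=H\dot b-\dot\theta$, we conclude that

$$\nu\kappa\lesssim\chi\lesssim\nu,\qquad-b\dot H=1+\chi\asymp\nu.\tag{9}$$

**The equilibrium tilt.** Build a grid upward from $H_1$ until it passes $H_0$, with steps $\Delta(H)=K\nu/(\psi\kappa^2)\le H/2$. At a grid point let $V(H)$ minimize $\langle(H-s-V\cdot z)_+\rangle$ over admissible $V$. By (4) the minimizer is interior, so $|\Phi(H,V(H))|\lessapprox1$. Applying (4) again,

$$|V(H)|\lessapprox\sqrt{H/\psi},\qquad|V(H)-V(H')|\lessapprox\sqrt{|H-H'|/\psi}.$$

Interpolate linearly. Decompose intervals into dyadic blocks of grid steps, as in the Rademacher–Menshov inequality, and apply (2) to each block. For any set $S$ and $x\ge\Delta(H)$ this gives

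$$\Big\langle1_S\sup_{0\le H'-H\le x}\big((V(H')-V(H))\cdot z\big)^2\Big\rangle\lessapprox(1+\langle1_S\rangle)\,x/\psi.\tag{10}$$

The powers of $L$ in the last two displays do not depend on $K$.

Call $n$ *regular at $H$* if

$$|(V(H')-V(H))\cdot z_n|\le c_1\kappa(H)(H'-H)\quad\text{for all }H'\in[H,H_0].$$

By (9), we can choose $c_1\le1/2$ so that $1/(1+\chi)\le1-2c_1\kappa(H)$ at all times up to that at which the front is at $H$.

The irregular examples have mass $\lesssim L$. Indeed $\psi\kappa^2x\ge K$ for $x\ge\Delta(H)$, so (10) bounds by $1$ the mass of violators at each dyadic scale $x$. Smaller scales involve $O(1)$ slopes of norm $\lessapprox\kappa/\sqrt K$, to which (2) applies.

**The first trial trajectory.** Take $\tilde v=bV(H)$ and $\tilde r(t_0)=t_0$. Let $\tilde r_n$ respond exactly, meaning that $\operatorname{gap}(\tilde u_n,\tilde m_n)=0$. Then $E(t_0)\lessapprox1/\psi$. Put

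$$\varphi_n(H)=s_n+V(H)\cdot z_n-H,\qquad\text{so that}\qquad\tilde m_n=b\varphi_n-(t-\tilde r_n).$$

Let $n$ be regular at $H=H(t)$, and write $H'=H(t')$ for $t'\le t$.

Suppose $\varphi_n(H)<0$. Then $\varphi_n(H')\le\varphi_n(H)-(H'-H)/2$, so $\tilde u_n=1$ up to time $t$. Moreover $\tilde m_n(t')\le-(t-t')/4$. For $H'\ge2H$ this follows from $b(t')H'=\theta(t')-t'\ge t-t'$. Otherwise it follows from $b(t')\ge b(t)/2$ and $t-t'\le b(t)(H'-H)$.

Suppose $\varphi_n(H)\ge0$, and let $t'$ be the first time at which $\varphi_n\ge0$. Then

$$\tilde r_n\ge t',\qquad\varphi_n(H)\ge(1-c_1\kappa)(H'-H),\qquad t-t'\le b(1-2c_1\kappa)(H'-H).$$

Therefore

$$\tilde m_n\ge c_1\kappa\,b\,\varphi_n.\tag{11}$$

Thus $\tilde u=1\{\varphi<0\}$ outside a set of mass $\lesssim L$. By (4), $|\Phi(H,V(H))|\lessapprox\sqrt{\psi\Delta}$. By (8) and (9), $|\dot{\tilde v}|\lessapprox\sqrt\nu$. Hence $|R|\lessapprox\sqrt\nu/\kappa$.

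Apply Lemma 4 with $q=bw$ and $w=K'\sqrt\nu/(\psi\kappa)$, where $K'$ is a large power of $L$. Let $S(t)$ consist of the regular examples with $-w\le\varphi_n<0$. Property 1 was just checked, and property 2 follows from (3). For property 3, an example belongs to $S$ only on an $H$-interval of length $O(w)$, and $dt\le b|dH|$. Using (9), we obtain

$$E\lessapprox\frac1\psi+\int_H^{H_0}\frac{b^2}{\psi\kappa^2}\,dH'\lessapprox\frac{b^2H}{\psi\kappa^2}.$$

Consequently $|v|/b\lessapprox H\Lambda^{-3/2}$. This and the monotonicity of $H$ improve (7) strictly. So (7) holds until the time $t_1$ at which $H=H_1$.

From now on divide $W,\theta,t$ and the trial trajectory by $b(t_1)$. Then

$$b(t_1)=1,\qquad\theta_*:=\theta(t_1)\asymp H_*,\qquad E(t_1)\lessapprox\eta^2/\Lambda.\tag{12}$$

In the rich case $\theta=\theta_*a_*/\|W\|$, with $a_*=\|W(t_1)\|\asymp1$.

### A.4 A discrete model of freezing

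Here the front is measured in units of $\eta$ and the tilt in units of $\sigma$. Let

$$\delta=\Lambda^{-40},\qquad J=\Lambda/\delta,\qquad h_k=\Lambda-k\delta .$$

Take vectors $B_k=B(h_k)$ with orthogonal increments, $B_J=0$, and $|B_k-B_l|^2=c_B|h_k-h_l|$. For Gaussian $z$, the process $B(h)\cdot z$ is a Brownian motion sampled on the grid. Define

$$D(x,h)=c_Dx(\Lambda^3-h^3)\ \text{(lazy)},\qquad D(x,h)=c_D(\Lambda^2-h^2)\ \text{(rich)},$$

where $c_B,c_D\asymp1$. Put $d_{jk}=D(h_j,h_k)-D(h_j,h_j)$. For $j\le i\le k$,

$$d_{jk}-d_{ji}\gtrsim h_i^p(h_i-h_k),\qquad d_{jk}\lesssim h_j^p(h_j-h_k).$$

Define $V_1,\dots,V_J$ recursively by

$$Y_{jk}(z)=\max_{j\le i\le k}(-V_i\cdot z-d_{ji}),\qquad V_k-B_k=\sum_{j<k}\mathbb E[(Y_{jk}-Y_{j,k-1})z].\tag{13}$$

Here $Y_{jk}$ is the extra memory needed to keep an example fitted at step $j$ satisfied through step $k$. The second equation balances the forces on the tilt. Its unique solution is the minimizer of the strictly convex function

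$$V\mapsto|V-B_k|^2+\sum_{j<k}\mathbb E(-V\cdot z-d_{jk}-Y_{j,k-1})_+^2 .$$

**Lemma 5.**

- *(a) $V_k\in\operatorname{conv}(B_1,\dots,B_k)$ and $|V_k-B_k|\lesssim1$.*
- *(b) $\sum_{k\ge2}|V_k-V_{k-1}|\lesssim J\delta^{1/4}$.*
- *(c) $\delta\sum_{j:h_j\le1}P(Y_{jJ}+d_{jJ}\le-L^{-6})\gtrsim L^{-11}$.*

*Proof.* **A Markov chain.** Let $i(j,k)$ be the maximizing index in (13), which is almost surely unique. Put

$$\pi_{ki}=\sum_{j<k}P\big(i(j,k-1)=i,\ i(j,k)=k\big).$$

Gaussian integration by parts turns (13) into $V_k-B_k=\sum_{i<k}\pi_{ki}(V_i-V_k)$.

Consider the chain that jumps from $k$ to $i$ with weight $\pi_{ki}$ and stops with weight $1$. Let $T_k$ be the value of $h$ at which it stops when started from $k$. Then $V_k=\mathbb EB(T_k)$, which proves the first part of (a).

For any function $f$, the numbers $f_k=\mathbb Ef(T_k)$ satisfy $f_k+\sum_i\pi_{ki}(f_k-f_i)=f(h_k)$. Summing over $k$ gives the conservation law

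$$\sum_j\mathbb Ef_{i(j,J)}=\sum_jf(h_j).\tag{14}$$

**The rest of (a).** Let

$$S_j=\max_{l\ge j}\big((B_j-B_l)\cdot z-d_{jl}\big),\qquad U_{jk}=Y_{jk}+B_j\cdot z-S_j .$$

The maximum of a Brownian motion with negative drift is exponentially distributed, so $\mathbb ES_j^2\lesssim\min(h_j,h_j^{-2p})$.

When $Y_{jl}>Y_{j,l-1}$ we have $(V_l-B_l)\cdot z\le-U_{jl}$. Take the scalar product of (13) at step $l$ with $V_l-B_l$, and sum over $l\le k$:

$$\sum_{l\le k}|V_l-B_l|^2\le\tfrac12\sum_{j\le k}\mathbb E(U_{jj}^2-U_{jk}^2).$$

Since $\mathbb EU_{jj}^2\le\frac32|V_j-B_j|^2+3\mathbb ES_j^2$, this yields $\delta\sum_{j\le k}\mathbb EU_{jk}^2\lesssim\hat h^{1-2p}$, where $\hat h=\max(1,h_k)$.

If $h_k+\hat h^{-p}\ge\Lambda$, the convex hull property proves (a). Otherwise some $j\le k$ with $h_j-h_k\le\hat h^{-p}$ has $\mathbb EU_{jk}^2\lesssim1$. For this $j$,

$$(B_k-V_k)\cdot z\le U_{jk}+S_j+d_{jk}+(B_k-B_j)\cdot z .$$

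The right side is bounded in $L^2$, which proves (a).

**Part (b).** When $Y_{jk}>Y_{j,k-1}$ we have $(V_k-V_{k-1})\cdot z\le0$. So (13) gives $(V_k-V_{k-1})\cdot(V_k-B_k)\le0$, and hence

$$|V_k-B_k|^2+|V_k-V_{k-1}|^2\le|V_{k-1}-B_k|^2\le|V_{k-1}-B_{k-1}|^2+C\sqrt\delta .$$

Sum over $k$ and apply Cauchy–Schwarz.

**Part (c).** We first show that the chain does not travel far. We have

$$|V_k-B_k|^2=c_B\int_{h_k}^\Lambda P(T_k>x)^2\,dx .$$

By (a), $P(T_k\ge h_k+C)\le1/2$ for some constant $C$.

A contribution to $\pi_{ki}$ with $x=h_i-h_k\ge L$ requires $(V_i-V_k)\cdot z\gtrsim x^2$, whereas $|V_i-V_k|\lesssim\sqrt x$. The chain therefore makes a jump longer than $L$ with probability at most $J^3e^{-cL^3}$. By the strong Markov property,

$$P(T_k>h_k+L^4)\le\psi^{-10}.$$

Put $\epsilon=L^{-12}$. Let $\Omega$ be the event that $B(h)\cdot z$ is at least $-\sqrt\epsilon$ on $[0,\epsilon]$, at least $9\sqrt\epsilon$ on $[\epsilon,2L^4]$, and at most $\psi$ in absolute value on $[0,\Lambda]$. The reflection principle gives $P(\Omega)\gtrsim\sqrt\epsilon/L^2$.

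Let $f_i=P(T_i<\epsilon)$. On $\Omega$, every $i$ with $h_i\le1$ and $f_i\le1/2$ has $V_i\cdot z\ge3\sqrt\epsilon$. If $h_j\le c\epsilon^{1/4}$, then $d_{jJ}\le\sqrt\epsilon$. For such $j$ we thus have $Y_{jJ}+d_{jJ}\le-\sqrt\epsilon$ on $\Omega$, unless $f_{i(j,J)}>1/2$.

By (14), $\delta\sum_jP(f_{i(j,J)}>1/2)\le4\epsilon$. The sum in (c) is therefore at least $c\epsilon^{3/4}L^{-2}-4\epsilon\gtrsim L^{-11}$. ∎

### A.5 Calculation in the freezing window

We turn the discrete model into a second trial trajectory. Put

$$h(t)=(\theta_*-t)/\eta,\qquad\varpi=\sigma\Lambda^5,\qquad q=\Lambda\varpi,\qquad g=\Lambda^{-36}.$$

Then $h(t_1)=\Lambda$. We stop at the time $t_2$ at which $\eta h=2q$. *Step $k$* is the time interval on which $h_k\le h\le h_{k-1}$. *Block $j$* is $I_j=\{h_j\le s/\eta<h_{j-1}\}$.

As $d\to\infty$, the vectors $\langle1_{I_j}z\rangle$ become orthogonal, with squared norms $\langle1_{I_j}\rangle/\lambda$. We can therefore choose $B_k$ as in A.4, at negligible distance from $\Phi(\eta h_k,0)/(\psi\gamma_0\sigma)$. The constant $c_D$ is fixed in (15) below. Set $V_0=V(H_1)/\sigma$. By (4), $|V_0-V_1|\lessapprox\sqrt\delta$. Let $\tilde v/\sigma$ interpolate the $V_k$ linearly in time.

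**Definition of $\tilde r$.** An example is an *outlier* if it is irregular at $H_1$, or if $|V\cdot z_n|>L|V|$ for some $V$ of the form $V_k$ or $V_k-V_l$. Outliers have mass $\lesssim J^2$. They continue to respond exactly. The other examples are of two kinds.

- If $s_n\ge H_1$, raise $\tilde r_n$ at time $t_1$ just enough that $\tilde m_n\ge\sigma g'$, and then keep it constant. Here $g'=K''\Lambda^{-p}$, with $K''$ a large power of $L$.
- If $n\in I_j$, put $\tilde r_n=\min(t,X_n(t))$, where
$$X_n(t)=\theta_*-s_n+\sigma\big[g_j-D(h_j,h_j)+Y_j(t)\big],\qquad g_j=g+L|V_j-V_{j-1}|.$$
The function $Y_j$ interpolates the values $Y_{jk}(z_n)$, $k\ge j$, and equals $Y_{jj}(z_n)$ at earlier times.

We have $|X_n-\theta_*+s_n|\ll\varpi$ and $0\le\dot X_n\le1/2$.

These definitions make $\tilde r$ jump at $t_1$. By (11), only examples with $s\le2H_1$ are affected. The jumps are at most $\sigma g'$, except on $\{|s-H_1|\le\varpi\}$, where they are $O(\varpi)$. Their squared norm is thus $\lessapprox\psi H_1\sigma^2\Lambda^{-2p}+\psi\varpi^3$, and (12) remains true after the jump.

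**The drift.** Assume provisionally that $E\le\eta^2$, $b\le2$ and $\theta\le2\theta_*$. We claim that for $0\le s\le H_1$,

$$bs-\theta=s-\theta_*+\sigma\big[D(s/\eta,h)+\text{negligible}\big].\tag{15}$$

To compute $b(t)-1=\langle(r(t)-r(t_1))s\rangle$, split at $s=4\theta_*$. Examples above this level are active only if $|v\cdot z|\ge s/2$, so by (2) they contribute $\lessapprox\eta H_1$. Below it, replacing $r$ by $\tilde r$ costs $O(\sqrt{E\psi H_*^3})=O(\eta)$. The explicit form of $\tilde r$ then gives

$$b-1=\tfrac16\gamma_0\psi\eta^3(\Lambda^3-h^3)+O(\eta).$$

In the lazy case $\psi\eta^4=\sigma$, and (15) follows with $c_D=\gamma_0/6$.

In the rich case this formula says $b-1=O(\eta)$. Also $\|W\|=\|(b,\tilde v,\tilde r)\|+O(\eta)$, and the non-outliers that move have $\tilde r=\theta_*+O(H_1)$. Hence

$$\|W\|-a_*=\frac{\theta_*\gamma_0\psi\eta^2}{2a_*}(\Lambda^2-h^2)+O(\eta).$$

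Since $\psi H_*^2\eta^2=\sigma$, (15) follows with $c_D=\gamma_0\theta_*^2/(2a_*^2H_*^2)$.

**The residual.** Apply (3) to $1_{I_j}\min((Y_{jk}-Y_{j,k-1})/\Lambda,1)$, and use (13). With sums restricted to non-outliers,

$$\sum_{j<k}\langle1_{I_j}(Y_{jk}-Y_{j,k-1})z\rangle=\psi\gamma_0\eta\delta\,(V_k-B_k+\text{negligible}).\tag{16}$$

Consider a time in step $k$ at which $\eta h$ is at least $2\varpi$ away from the grid. By (16), the blocks $j<k$ contribute $\psi\gamma_0\sigma(V_k-B_k+\text{negligible})$ to $\langle\tilde uz\rangle$. Up to outliers, the remaining examples contribute $\Phi(\eta h+O(\varpi),\sigma V_k)$. By (4) this equals

$$\psi\gamma_0\sigma(B_k-V_k)+\tilde O(\psi\sigma\sqrt\delta).$$

The main terms cancel, and $|\dot{\tilde v}|\le1$. Hence $|R|\lessapprox\psi\sigma\Lambda^{-20}$.

The remaining times have total length $O(J\varpi)$. At those times the description above changes on a mass $O(\psi\varpi)$, so $|R|\lessapprox\psi\varpi$. Altogether,

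$$\int_{t_1}^{t_2}q|R|\lessapprox\eta^2\Lambda^{-13}.$$

**The gap.** Outliers have zero gap. So do the other examples with $s\ge H_1$. Indeed $|V_k-V_0|\lessapprox\sqrt{k\delta}$ by Lemma 5(a), so (15) gives

$$\tilde m/\sigma\ge g'+c\Lambda^p(\Lambda-h)-\tilde O(\sqrt{\Lambda-h+\delta})-\text{negligible}\ge g'/2 .$$

For a non-outlier $n\in I_j$, write $\tilde m_n=\mu_n-(X_n-t)_+$. By (15),

$$\mu_n/\sigma=g_j+Y_j(t)+\tilde v\cdot z_n/\sigma+D(s_n/\eta,h)-D(h_j,h_j)+\text{negligible}.$$

During step $j$, and within time $2\varpi$ of it, $\mu_n/\sigma$ lies in $[g/2,3g_j]$. The crossing $t=X_n$ occurs in that interval, and $\tilde m_n<0$ before the interval. The integrated gap up to the crossing is therefore $O(\sigma^2g_j^2)$.

During a step $k>j$, the quantity $\mu_n/\sigma-g_j$ is within $O(\Lambda^3\delta)\ll g$ of the linear interpolation of the slacks

$$Y_{jk}+V_k\cdot z_n+d_{jk}\ge0 .$$

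So $\tilde m_n\ge\sigma g/2$ after the crossing. If $Y_j$ increases during step $k$, the final slack is zero and the initial slack is at most $(V_{k-1}-V_k)\cdot z_n$. The integrated gap in this step is then at most

$$\sigma^2(Y_{jk}-Y_{j,k-1})\big(2g_j+(V_{k-1}-V_k)\cdot z_n\big).$$

The total increase of $Y_j$ is $\lessapprox\sqrt\Lambda$. Summing with (16) and Lemma 5(a, b), we find

$$\int_{t_1}^{t_2}\langle\operatorname{gap}(\tilde u,\tilde m)\rangle\lessapprox\eta^2\sqrt\Lambda\;\delta\sum_jg_j\lessapprox\eta^2\Lambda^{-8}.$$

Now apply Lemma 4, with $S(t)$ the non-outliers such that $q\le\eta h-s\le2q$. Properties 1 and 3 hold because $\tilde m=s-\eta h+O(\varpi)$ before the crossing. Property 2 follows from (3) and $|R|\lessapprox\psi\varpi\ll\psi q$. We conclude that

$$E\lessapprox\eta^2/\Lambda\quad\text{on }[t_1,t_2].$$

Together with the formulas for $b$ and $\|W\|$, this justifies the provisional assumptions.

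### A.6 Calculation of the final tilt

**The outliers are nearly satisfied.** Let

$$\zeta_n=\sup_{H'\ge H_1}\big((V(H')-V(H_1))\cdot z_n-(H'-H_1)\big)_+ .$$

Suppose $\tilde m_n(t_1)<0$. If $\tilde m_n$ was nonnegative at some earlier time, let $t'$ be the last such time. Then $\tilde m_n(t_1)\ge\varphi_n(H_1)-\varphi_n(H(t'))\ge-\zeta_n$. Otherwise $\tilde m_n(t_1)=\varphi_n(H_1)$. Using also $\tilde r_n\ge0$, we get

$$(\tilde m_n(t_1))_-\le H_1+\sigma|V_0\cdot z_n|+\min(\zeta_n,\theta_*).$$

During $[t_1,t_2]$ an outlier removes its deficit at unit rate, up to the oscillation of $\tilde v\cdot z_n$ and the error in (15). Hence

$$(\tilde m_n(t_2))_-\lesssim q+\sigma\max_k|V_k\cdot z_n|+\min(\zeta_n,\theta_*).$$

Apply (10) at $x=H_*$ and at the dyadic scales above it. A contribution to $\zeta_n$ from a scale $x>H_*$ requires an oscillation larger than $x/2$. It follows that the squared norm of these deficits, over the outliers, is at most $\Lambda^{O(1)}(\sigma^2+H_*/\psi)\ll\eta^2/\Lambda$.

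**The motion after $t_2$.** Evaluate the trial trajectory at $t_2$, and put

$$r^*=\tilde r+(\sigma g/2-\tilde m)_+,\qquad W^*=(b,\tilde v,r^*).$$

Only outliers and examples with $s\le3q$ are changed. So $\|W(t_2)-W^*\|^2\lessapprox\eta^2/\Lambda$.

While $\|W-W(t_2)\|\le\eta$, the threshold changes by much less than $\sigma g$. Therefore

$$\tfrac12\tfrac d{dt}\|W-W^*\|^2\le\big\langle u\,(m+\theta(t)-\theta(t_2)-\sigma g/2)\big\rangle\le-\tfrac14\sigma g\langle u\rangle .$$

Thus $\|W-W^*\|^2\lessapprox\eta^2/\Lambda$ for all $t\ge t_2$, and $\int\langle u\rangle\le C_\psi$. The state converges, and its limit has $m\ge0$.

At $t_2$, the examples with $s\le q/2$ and $v\cdot z\le0$ have $m\le-q$. The reduced loss is then $\gtrsim q^2/H_*\gg\psi^{-2}$. Any time $t$ considered in Theorem 3 is therefore later than $t_2$.

At such a time $\langle m_-\rangle\lesssim H_*/\psi$. Every non-outlier $n\in I_j$ with $s_n>3q$ satisfies

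$$m_n=v\cdot z_n+\sigma\big(Y_{jJ}+d_{jJ}+g_j+O(g)\big)+(r_n-r_n^*),\qquad\langle(r-r^*)^2\rangle\lessapprox\psi\eta\sigma^2/\Lambda.\tag{17}$$

**Upper bound.** For non-outliers with $\eta\le s\le2\eta$, Lemma 5(a) shows that the bracket in (17) is $\tilde O(1)$. By (3), those among them with $v\cdot z\le-|v|$ have mass $\gtrsim\psi\eta$. Averaging (17) over them gives $|v|\lessapprox\sigma$. Then (2), (17) and Markov's inequality give the last assertion of Theorem 3.

**Lower bound.** By Lemma 5(c) and (3), the examples with $Y_{jJ}+d_{jJ}\le-L^{-6}$ have mass $\gtrsim\psi\eta L^{-11}$. Discard the outliers, the examples with $s\le3q$, and those for which $g_j$, $|r-r^*|/\sigma$ or $m_-/\sigma$ exceeds $L^{-7}$. By Lemma 5(b) and (17), this removes a mass $\lessapprox\psi\eta/\Lambda$.

The remaining examples have $v\cdot z\ge\sigma L^{-6}/2$. By (2), $|v|\ge\sigma L^{-7}$. This proves Theorem 3. ∎

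## B Derivation of the reduced equations

Here constants may depend on $\psi,\alpha,T$, and $\tilde O$ hides powers of $\log d$. We write $u$ for the network's indicators and $\tilde u$ for those of (1).

The loss is locally Lipschitz and semialgebraic. Along a Clarke flow of such a function, the decrease of the function equals the integral of the squared speed [17]. To cover fresh examples, append them to the data with $u_n=0$. The estimates below are unchanged.

### B.1 Averages over nodes

For $u\in[-1,1]^N$ and $w\sim\mathcal N(0,I_d)$, put

$$\bar u=\frac1N\sum u_ny_n,\qquad G(u)=\frac1{2N}\sum u_n\xi_n,\qquad g_w(u)=\frac1N\sum u_ny_n1\{w\cdot x_n>0\}x_n .$$

With high probability over the data, uniformly in $u,u'$, and with errors measured in any fixed $L^k(dw)$,

$$g_w(u)\cdot g_w(u')=G(u)\cdot G(u')+\frac{\bar u\bar u'}{2\pi}+O(d^{-c})\qquad(\lambda=1),\tag{18}$$

$$w\cdot g_w(u)=\sqrt{d/2\pi}\;\bar u+O(1),\qquad\frac1N\#\{n:|w\cdot x_n|\le d^{3/8}\}=O(d^{-1/8}).\tag{19}$$

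The data matrix has norm $O(\sqrt d)$, so (19) follows from Gaussian concentration, after dominating the count by a Lipschitz function. The first bound in (19) needs only $\sum u_n^2\le N$. For the fluctuations in (18), replace each gate by a ramp of width $d^{1/4}$. This changes $g_w$ by $O(d^{-1/8})$ and makes it $O(d^{-1/4})$-Lipschitz in $w$.

For the mean in (18), two gates are both open with probability $\frac14+\frac1{2\pi}\arcsin\frac{x_n\cdot x_m}{|x_n||x_m|}$. Expanding leaves the stated terms, entrywise errors $\tilde O(d^{-1/2})$, and the off-diagonal matrix $Q_{nm}=(x_n\cdot x_m)^2/d-1$. As a kernel on Gaussian space, $Q$ has Hilbert–Schmidt norm $O(1)$ and operator norm $O(d^{-1/2})$. Thus $\mathbb E\operatorname{tr}Q^4=O(d^3)$, and $\|Q\|\le d^{4/5}$ with high probability. This proves (18).

For $M\ge M_0(d)$, the uniform law of large numbers transfers these bounds to averages over nodes. It also makes the correlation of the initial $a_i$ with $1$ and with $w_i\cdot g_{w_i}(u)$ as small as we wish.

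### B.2 Lazy learning

Up to a change of time unit, the tangent kernel is

$$\mathcal K(x,x')=x\cdot x'\,P(w\cdot x>0,\ w\cdot x'>0)+\mathbb E(w\cdot x)_+(w\cdot x')_+ .$$

The same expansion, now with $\lambda=1-1/\pi$, gives

$$\frac1{N^2}\sum u_nu'_my_ny_m\mathcal K(x_n,x_m)=2G(u)\cdot G(u')+\frac d{2\pi}\hat u\hat u'+\frac3{4\pi}\bar u\bar u'+o(1),$$

where $\hat u=N^{-1}\sum u_ny_n|x_n|/\sqrt d=\bar u+o(1)$. On bounded time intervals, the energy identity gives $\int\hat u^2=O(1/d)$.

Put $W^{\rm net}=\int G(u)\,d\tau$. Testing against all $u'$ shows that $y_nF(x_n)=W^{\rm net}\cdot\xi_n+y_nc_{\rm b}+o(1)$ in mean. The bias $c_{\rm b}$ is bounded because $\mathcal L\le1$. With (1) run in the same time unit,

$$\frac d{d\tau}\|W^{\rm net}-W\|^2\le-\frac1N\sum_n\operatorname{gap}(\tilde u_n,y_nF(x_n)-1)-c_{\rm b}(\bar u-\bar{\tilde u})+o(1).$$

Since $\tilde u$ is independent of the labels, $\int|\bar{\tilde u}|\to0$. This proves Proposition 2 in the lazy case.

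### B.3 Rich learning

Multiply all parameters by $\epsilon=(\alpha/\sqrt d)^{1/2}$ and rescale time. The flow becomes

$$\dot a_i=\frac1N\sum u_ny_n(w_i\cdot x_n)_+,\qquad\dot w_i=\frac{a_i}N\sum u_ny_n1\{w_i\cdot x_n>0\}x_n,$$

where a gate at zero takes a value in $[0,1]$. We work up to time $O(\log d)$. Norms over nodes are root mean squares, and $\bar a$ is the mean of the $a_i$.

**The bias.** Put $\Delta w=w-w(0)$, $A=\epsilon\sqrt{d/2\pi}\asymp1/\epsilon$, and $c_{\rm b}=A(\bar a-\bar a(0))$. The energy identity gives $\|a\|+\|\Delta w\|=\tilde O(1)$.

By (19), $F(x_n)=c_{\rm b}+\tilde O(1)$ in mean square. Since $\mathcal L\le1$, we get $c_{\rm b}=\tilde O(1)$ and $\bar a=\tilde O(\epsilon)$. Finally $\dot{\bar a}=A\bar u+\tilde O(1)$, so the energy identity gives $\int\bar u^2=\tilde O(\epsilon^2)$.

**Single nodes.** Fix $c'\ll c$. Call a node *good* if $|a_i(0)|\le\epsilon d^{c'}$ and its errors in (18) and (19), integrated along the trajectory, exceed their stated sizes by at most a factor $d^{c'}$. Taking $k$ large, the other nodes form a fraction smaller than any prescribed power of $d$. By Gronwall's inequality they grow only polynomially, so they can be ignored.

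Let $a_i^*=\sup_{\tau'\le\tau}|a_i|$, and suppose $a_i^*\le d^{2c'}$ for a good node. Then $|\Delta w_i|=\tilde O(a_i^*)$. By (19) and the bound on the data matrix, at most a fraction $d^{-1/10}$ of its gates have changed. With $U_i=\int a_iG(u)\,d\tau$, equations (18) and (19) give

$$\dot a_i=U_i\cdot G(u)+A\bar u+\epsilon e_i+\omega_ia_i^*,\qquad\int|\omega_i|\le d^{-c}.\tag{20}$$

Here $e_i$ is the $O(1)$ error in (19). Testing the outputs against $u'\in[-1,1]^N$ gives, in mean over $n$,

$$y_nF(x_n)=\tfrac12\Psi\cdot\xi_n+y_nc_{\rm b}+O(d^{-c}),\qquad\Psi=\frac1M\sum a_iU_i.\tag{21}$$

Averaging (20) over nodes shows that $\Gamma=\int A\bar u$ is $\tilde O(\epsilon+d^{-c}\|a^*\|)$.

**Initial growth.** Put $Z_i=(a_i-\Gamma,U_i)$ and $\varrho=\|Z\|$. Then $Z_i$ obeys a linear equation with matrix $\begin{pmatrix}0&G^{\mathsf T}\\G&0\end{pmatrix}$ and forcing $(\epsilon e_i+\omega_ia_i^*,\ \Gamma G)$.

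In the class with $y_nc_{\rm b}\le0$, (21) shows that only a fraction $O(\varrho^2+d^{-c})$ of the examples is satisfied. The totals of $1-u_n$ in the two classes differ by $N(|\bar u|+O(d^{-c}))$ at most. Therefore

$$G(u)=G_0+O(\varrho+|\bar u|^{1/2}+d^{-c}),\qquad G_0=G(\mathbf 1),\qquad\mu=\|G_0\|\asymp1 .$$

The unperturbed matrix has one unstable direction $(1,G_0/\mu)$, with rate $\mu$.

Until $\epsilon e^{\mu\tau}=d^{-1/8}$, Duhamel's formula gives $\varrho=\tilde O(\epsilon e^{\mu\tau})$. Correlating with $a_i(0)$, which is uncorrelated with $e_i$ and $\Gamma$, shows that the unstable component has norm $\gtrsim\epsilon e^{\mu\tau}$. At the end of this stage the other components are smaller by a power of $d$.

From then on, the forcing over each unit of time is $O(d^{-c}\varrho)$. While $\varrho$ is small, the unstable component grows at rate $\mu+O(\varrho)$, up to terms with integral $o(1)$. The other components stay $O(\varrho^2)+o(\varrho)$. For any small constant $a_0$ we thus reach, in time $O(\log d)$, a state with

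$$Z_i=c_ia_0(1,G_0/\mu)+O(a_0^2)\ \text{ in mean square},\qquad\frac1M\sum c_i^2=1 .$$

Throughout this growth $\epsilon\exp\int\|G\|\lesssim\varrho$. Applying Gronwall's inequality to each good node then justifies $a_i^*\le d^{2c'}$, up to this time and for any bounded time afterwards.

**Comparison.** Let $(\tilde a,\tilde U)=\sqrt2(\|W\|,W)$ be the solution of (1), timed so that $\dot{\tilde U}=\tilde a\tilde G$ with $\tilde G=G(\tilde u)$. When $\tilde a=a_0$, the same estimates give $\tilde U=a_0G_0/\mu+O(a_0^2)$. Start both clocks there, and let $\mathcal D=\|Z-c\,(\tilde a,\tilde U)\|$. Up to terms with integral $o(1)$,

$$\tfrac12\tfrac d{d\tau}\mathcal D^2\le(G-\tilde G)\cdot(\Psi-\tilde a\tilde U)+\tfrac12(\|G\|+\|\tilde G\|)\,\mathcal D^2 .$$

By (21), as in B.2, the first term is at most $-N^{-1}\sum_n\operatorname{gap}(\tilde u_n,y_nF(x_n)-1)$, again up to terms with integral $o(1)$.

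While $\tilde a$ is below a small constant, the growth rate of $\mathcal D$ is at most $\mu+O(\tilde a+\mathcal D)$, and that of $\tilde a$ is $\mu+O(\tilde a)$. So $\mathcal D/\tilde a=O(a_0)$. The remaining time up to $t=T$ is bounded, as are $G$ and $\tilde G$. Hence $\mathcal D=O(a_0)$ throughout, and the integrated gap is $O(a_0^2)$.

At the starting time, (21) shows that the loss is $1-O(a_0^2)-o(1)$. Choosing $a_0$ small proves Proposition 2. ∎
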